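# The Exact Regret Exponent of Network Resource Allocation with Private and Partially Shared Independent States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic dual descent allocates network resources online when every average constraint is a sum of per-node terms. Interference destroys this structure. This paper treats arbitrary bounded coupling between nodes with finitely many actions. The network state is i.i.d. over time and has independent components with unknown laws. Each component is seen immediately by a prescribed set of nodes, and by all nodes after a delay $\tau$. A one-line recursion assigns an integer $k^\star$ to every such sharing pattern. We give an algorithm whose regret and constraint violation over $T$ slots are $\tilde O(\tau+T^{1-1/(2k^\star)})$, with no dependence on the size of the state spaces. The exponent is minimax optimal for every pattern with at least two nodes in which each node also has a private state, once the action sets exceed a constant size determined by the pattern. Under these conditions, the exponent $1/2$ is attainable exactly when the sharing sets are pairwise nested or disjoint. The results concern information: the algorithm uses exhaustive search, and the lower bound is a worst case over coupling functions.

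**Index Terms:** Stochastic resource allocation, local channel information, team decisions, minimax regret.

## I. Introduction

A wireless node must usually choose its power or beamformer before it learns what the other nodes have observed. This causes no difficulty if the long-term constraints are additive across nodes. A price vector then decouples the network, and stochastic dual descent learns the price [2]. Bedi and Rajawat [1] showed that the price may even be stale and passed around a ring.

The application in [1] also shows the limits of this theory. The signal-to-interference-plus-noise ratio (SINR) is not additive across base stations, so the beamforming problem is first replaced by one that constrains average interference. Without such a replacement, no price decouples the nodes. They must learn a tuple of functions of their local observations, and the class of all such tuples is too large for uniform convergence. This paper asks how fast that problem can be solved online, and how the answer depends on which nodes know which channels.

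### A. Contributions and organization

We define the *crossing index* $k^\star$ of a sharing pattern and prove two results for independent state components and finite action sets.

1. For every pattern and every bounded coupling, regret and violation are $\tilde O(\tau+T^{1-1/(2k^\star)})$ (Theorem 1). The coupling need not be smooth or convex, and the algorithm produces explicit policies on the whole state space.
2. If there are at least two nodes, each has a private state, and the action sets exceed a constant size, then no algorithm has a better exponent (Theorem 2).

The exponent is thus determined pattern by pattern. It is $1/2$ for nested clusters, $5/6$ for a certain four-node network, and $1-2^{-q}$ for a ring in which every $q$ consecutive nodes share a state.

Sec. II formulates the problem and Sec. III gives the algorithm. Sec. IV contains the two theorems, Sec. V returns to beamforming, and Sec. VI concludes. The main lemmas are proved in the appendices.

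### B. Related work

The closest model is that of Neely [3], who allows non-separable functions and local observations, and shows that time-sharing through common randomness is optimal. His state spaces are finite, and his algorithm works with the list of pure strategies. We adopt his benchmark.

At a fixed price, our problem is a static team problem [4], which is NP-hard in general [5]. Learning results for teams cover linear-quadratic models [6] and finite models whose complexity depends on the information structure [7]. The general bounds for product distributions in [8] require finite supports or monotonicity.

With disjoint observations, the fixed-price problem is a free game. Subsampling theorems for free games and dense constraint satisfaction appear in [10]–[13]. The optimal order $\epsilon^{-2}$ for dense Max-Cut was obtained in [14]; see also [15]. Our square-root bound for disjoint observations is a close relative of those results. The main contribution here is the exact exponent when observations overlap.

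Several ideas are borrowed. Replacing one marginal at a time is a standard hybrid argument [9]. Guessing actions on a sample and extending them by best responses comes from [10], [12]. The additive cost of delay with stochastic data is familiar from [19]. The product step in the lower bound is modeled on the Merlin–Arthur protocol of [16], and its code follows the nested constructions of [17], [18].

*Notation.* We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, $[z]^-$ for the componentwise negative part, and $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$. The constant $C$ depends only on the pattern and may change between occurrences. The notation $\tilde O$ hides logarithms and factors independent of $T$, $\tau$ and the state spaces.

## II. Problem Formulation

### A. Problem statement

There are $K$ nodes and finitely many *sources*. Source $s$ produces a state $h^s$ in a standard Borel space, with unknown law $\mu_s$. It is observed by its *audience* $A_s\subseteq[K]$. The audiences form the *pattern*, and the *view* of node $i$ is $S_i=\{s:i\in A_s\}$.

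Node $i$ takes an action $p^i\in\{0,1\}^L$. A *policy* $\pi$ assigns to each node a Borel function of the states in its view. Given a coupling function $v(h,p)\in\mathbb R^d$, let $\mathcal V$ be the closed convex hull of the vectors $\mathbb E\,v(h,\pi(h))$. These are the averages attainable by time-sharing. The problem is

$$
\mathsf P=\max\{f(x):\ x\in\mathcal X,\ \bar v\in\mathcal V,\ u(x)+\bar v\succeq0\}.\tag{1}
$$

In [1], every audience is a single node and $v$ is a sum of per-node terms.

**Example 1.** Transmitter $i$ observes its outgoing gains $(h_{ij})_j$ and chooses a power level $p^i$. Let $u_i(x)=-x_i$, and let $v_i$ be the rate
$$
\log\Big(1+\frac{h_{ii}p^i}{1+\sum_{j\ne i}h_{ji}p^j}\Big),
$$
capped at the largest supported rate. Then (1) is utility maximization on an interference channel with local channel knowledge.

The functions $f,u,v$ are known. In slot $t$, an online algorithm chooses $x_t$ and $p_t$. Its loss is the larger of its regret and its violation:

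$$
R_T=\max\Big\{T\mathsf P-\mathbb E\sum_{t\le T}f(x_t),\ \ \mathbb E\Big\|\Big[\sum_{t\le T}\big(u(x_t)+v(h_t,p_t)\big)\Big]^-\Big\|\Big\}.
$$

### B. Existing approaches and challenges

At a price $\lambda$, a dual method must maximize $\mathbb E\langle\lambda,v(h,\pi(h))\rangle$ over policies. For additive $v$, this can be done pointwise without knowing the laws. For general $v$, each node's best action depends on the other nodes' entire policies, and those policies can overfit the data. The following quantity measures how much overfitting a pattern permits.

For a set of nodes $N$ and a set of sources $U$, let $N_U=\{i\in N:U\subseteq S_i\}$, and write $N_s=N_{\{s\}}$. For nonempty $N$, a source $s$ is *common* if $N_s=N$, is *hidden* if $N_s=\emptyset$, and *splits* $N$ otherwise. Sources $s$ and $y$ *cross* in $N$ if $N_s$ and $N_y$ intersect and neither contains the other. For $s$ not common in $N$, define

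$$
k(s|N)=\max\Big\{1,\ \max_{y\text{ crosses }s\text{ in }N}\big[k(s|N_y)+k(y|N_s)\big]\Big\}.\tag{2}
$$

The node sets shrink, so the recursion terminates. The **crossing index** is $k^\star=\max_s k(s|[K])$, taken over non-common sources. We set $k^\star=1$ if there are none.

**Example 2.**

- We have $k^\star=1$ exactly when the audiences are pairwise nested or disjoint.
- For the audiences $\{1,2,3\}$, $\{1,2,4\}$, $\{2,3\}$ and the singletons, (2) gives $k^\star=3$.
- On a ring of $K>q$ nodes, take the singletons and all windows of $q$ consecutive nodes. Then $k^\star=2^{q-1}$.

For the last claim, induction gives $k(s|N)\le2^{|N_s|-1}$ whenever $s$ splits $N$. Conversely, in an arc of $n$ nodes with $3\le n\le q+1$, the two windows that each omit one end node cross. Both terms in (2) are then of the same kind for an arc of $n-1$ nodes. The value therefore doubles at each step from $n=2$ to $n=q+1$. Finally, $k$ is monotone in $N$ by Lemma 3(a).

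## III. Proposed Algorithm

### A. Learning a policy at a fixed price

Consider a nonempty node set $N$, a product law $\mu$, and a payoff $W(h,p^N)\in[-1,1]$. Write
$$
V(\mu,\pi)=\mathbb E_\mu W(h,\pi(h)),\qquad V^*(\mu)=\sup_\pi V(\mu,\pi).
$$

Algorithm 1 first merges sources that have the same audience within $N$. It then conditions on the common sources, using the same random draws for each of their values. Let $y_1,\dots,y_r$ be the remaining sources, in nonincreasing order of $k(\cdot|N)$.

The recursive operation is **re-solving $s$ under a law $\nu$**. The nodes in $O=N\setminus N_s$ keep their policies $\pi^O$. The nodes in $N_s$ adopt the output of Algorithm 1, run with fresh randomness on the node set $N_s$, the law $\nu$, and the payoff $W(h,\cdot,\pi^O(h))$. If $s$ is hidden, nothing changes.

**Algorithm 1** (accuracy $\epsilon$).

- **(S1) Sample.** Draw $\tilde O(\epsilon^{-2k(y_j|N)})$ values of each $y_j$. Let $\nu^l$ be the product law in which $y_1,\dots,y_l$ have their true laws and the others have their empirical laws.
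- **(S2) Build candidates.** Start from a placeholder policy and re-solve each $y_j$ in turn under $\nu^0$. The result uses only a finite list $\alpha$ of the placeholder's action bits. Call it $\pi^\alpha$.
- **(S3) Select.** Take powers of two $n_1\ge\dots\ge n_r$, with $n_j=\tilde O(\epsilon^{-2k(y_j|N)-2})$. Draw $n_j$ values of $y_j$ from its empirical law. For $0\le t<n_1$, test point $t$ uses draw number $t\bmod n_j$ of $y_j$. Choose $\alpha$ to maximize the average test payoff, and let $\hat V$ be the maximum.
- **(S4) Extend.** For $l=1,\dots,r$, re-solve $y_l$ under $\nu^l$. Return the resulting policy and $\hat V$.

If $r=0$, there is a single test point and the problem is solved exactly.

### B. Online allocation from stale states

For $n=2,4,8,\dots$, epoch $n$ consists of the slots $n+\tau<t\le2n+\tau$. Put
$$
\epsilon_n=C(dL\log 2n)^Cn^{-1/(2k^\star)}.
$$
The nodes act arbitrarily before the first epoch and whenever $\epsilon_n>1$. Otherwise they all make the following computation from $h_1,\dots,h_n$ and a shared seed.

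**Algorithm 2** (epoch $n$).

- **(S1)** Take a $1/n$-net $\Lambda$ of the unit sphere in $\mathbb R^d$, with $|\Lambda|\le(3n)^d$. Split the first $n/2$ states into $G=\lceil\log_2(n|\Lambda|)\rceil$ equal groups, discarding any remainder. For each group and each $\lambda\in\Lambda$, run Algorithm 1 with $W=\langle\lambda,v\rangle$ and accuracy $\epsilon_n$.
- **(S2)** For each resulting policy, estimate $\mathbb E\,v(h,\pi(h))$ from the other $n/2$ states.
- **(S3)** Maximize $f(x)$ over $x\in\mathcal X$ and mixtures $\hat v$ of these estimates, subject to $\|[u(x)+\hat v]^-\|\le4\epsilon_n$. If this is infeasible, choose arbitrarily.
- **(S4)** In each slot of the epoch, use $x$ and a policy drawn from the mixture with the shared seed.

## IV. Convergence Results

### A. Assumptions and known results

- **A1. Independence.** The states $h_t$ are i.i.d. with law $\mu=\bigotimes_s\mu_s$.
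- **A2. Boundedness and feasibility.** The set $\mathcal X$ is compact and convex, $f$ and $u$ are continuous and concave, and $v$ is Borel. Also $|f|,\|u\|,\|v\|\le1$, and (1) is feasible.
- **A3. Bounded delay.** In slot $t$, node $i$ knows its own observations, the full states $h_1,\dots,h_{t-\tau-1}$, and a shared random seed. The bound $\tau$ is known.
- **A4. Private states.** We have $K\ge2$, and each singleton $\{i\}$ is an audience.

Assumption A4 is needed only for the lower bound. Unlike [1], A3 has the nodes disclose their stale states.

For a given pattern and given $d,L,\tau$, define
$$
R_T^*=\sup\ \inf_{\text{algorithms}}\ \sup_\mu R_T .
$$
The outer supremum is over state spaces and $(\mathcal X,f,u,v)$, and A1–A3 are imposed throughout.

We use three standard facts [20].

**(K1)** Suppose each of $2^b$ random variables is an average of $n$ independent centered terms bounded by $2$. Their largest absolute value has $L^2$ norm at most $C\sqrt{(b+1)/n}$.

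**(K2)** Let $\mathcal F$ be a countable class of functions into $[-1,1]$. Suppose its $\delta$-separated subsets, in every empirical $L^2$ norm, have size at most $e^{H(\delta)}$. Let $\Delta$ be the largest deviation over $\mathcal F$ between the mean and an $n$-sample average. Dudley's bound and the Efron–Stein inequality give, for $0<\delta_0\le1$,
$$
\|\Delta\|_{L^2}\le C\Big(\delta_0+n^{-1/2}+n^{-1/2}\int_{\delta_0}^2\sqrt{H(\delta)}\,d\delta\Big).
$$

**(K3)** With probability at least $1-\beta$, the average of $n$ i.i.d. vectors of norm at most one is within $(1+\sqrt{2\ln(1/\beta)})/\sqrt n$ of its mean.

### B. Near-optimality and feasibility

**Theorem 1.** *Under A1–A3, for every pattern and every $T\ge2$, Algorithm 2 satisfies*
$$
R_T\le C\Big(\tau+(dL\log2T)^C\,T^{1-1/(2k^\star)}\Big).
$$

The main step is the following lemma, proved in Appendices A and B.

**Lemma 1.** *For $0<\epsilon\le1$, Algorithm 1 uses at most $C(L\log(4/\epsilon))^C\epsilon^{-2k^\star}$ samples from a product law $\mu$. For every Borel payoff $W$ with $|W|\le1$, its output satisfies $\mathbb E[V^*(\mu)-V(\mu,\pi)]\le\epsilon$.*

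*Proof of Theorem 1.* Consider an epoch with $\epsilon_n\le1$. Since $G\le Cd\log2n$, the constant in $\epsilon_n$ can be chosen so that every group is large enough for Lemma 1 and $2/n\le\epsilon_n$.

For each $\lambda\in\Lambda$, Markov's inequality shows that each group independently produces a $2\epsilon_n$-optimal policy with probability at least $1/2$. With probability at least $1-1/n$, every $\lambda\in\Lambda$ therefore has such a policy. By (K3), with probability at least $1-1/n$, all estimates in (S2) have error at most $\epsilon_n$.

On both events, the support function of $\mathcal V$ exceeds that of the estimates by at most
$$
2\epsilon_n+2/n+\epsilon_n\le4\epsilon_n
$$
in every unit direction. Every point of $\mathcal V$ is thus within $4\epsilon_n$ of a mixture of estimates. An optimizer of (1) is consequently feasible in (S3), so $f(x)\ge\mathsf P$. The true mean violation of the chosen mixture is at most $5\epsilon_n$.

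The failure event has probability at most $2/n$ and costs $O(1)$ per epoch in expectation. An epoch with $\epsilon_n>1$ costs $O(n\epsilon_n)$ trivially, and the initial slots cost $O(\tau+1)$.

Finally, subtracting from $v(h_t,p_t)$ its conditional mean given the past yields martingale differences. Their sum has expected norm at most $\sqrt T$. Since $z\mapsto\|[z]^-\|$ is subadditive, summing $O(n\epsilon_n)$ over the epochs proves the theorem. ∎

### C. Optimality of the exponent

**Theorem 2.** *For every pattern satisfying A4, there are constants $L_0,T_0,C$ such that, for all $L\ge L_0$, $T\ge T_0$, $d\ge1$ and $\tau\ge0$,*
$$
R_T^*\ge T^{1-1/(2k^\star)}/(\log T)^C .
$$
*Consequently, for fixed $L\ge L_0$, $d$ and $\tau$,*
$$
\lim_{T\to\infty}\frac{\log R^*_T}{\log T}=1-\frac1{2k^\star}.
$$

The hard instances come from the next lemma, proved in Appendix C.

**Lemma 2.** *Under A4, there is a constant $L_0$ with the following property. For every large $T$, there are a payoff $W$ on $L_0$-bit actions with $|W|\le1/2$, and finitely many product laws $\mu_\theta$ with non-atomic marginals. If $\theta$ is uniform, every policy $\pi$ chosen from at most $T$ samples and independent randomness satisfies*
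$$
\mathbb E[V^*(\mu_\theta)-V(\mu_\theta,\pi)]\ge T^{-1/(2k^\star)}/(\log T)^C .
$$

*Proof of Theorem 2.* Take $d=1$, $\mathcal X=[-1,1]$, $f(x)=x$, $u(x)=-x$ and $v=W$. Extra constraints can be set to zero, and extra action bits can be ignored. Then $\mathsf P=V^*(\mu_\theta)$.

Adding the two terms in the definition of $R_T$ gives
$$
2R_T\ge\sum_{t\le T}\mathbb E\big[V^*(\mu_\theta)-W(h_t,p_t)\big].
$$
Even when $\tau=0$, the decision rule in slot $t$ is a policy chosen from $t-1$ samples and the seed. Average over $\theta$ and apply Lemma 2. The limit follows from Theorem 1. ∎

For $d=1$, these instances are strictly feasible and non-atomic. The two conditions that give zero duality gap in [1] therefore do not improve the exponent.

## V. Application to Coordinated Beamforming

Let each base station choose its beamformers from a codebook of size $2^L$. Treat the independent channel vectors as sources. The audience of a channel is the set of base stations that know it within its coherence time. Consider

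$$
\min\ \mathbb E\sum_j\|w_j\|^2\quad\text{subject to}\quad\Pr(\mathrm{SINR}_j\ge\gamma_j)\ge1-\eta_j\ \text{ for all }j,
$$

with time-sharing allowed. Introducing a variable for average power and rescaling puts this problem in the form (1). The constraint uses the actual SINR, including instantaneous inter-cell interference.

Whenever the problem is feasible, Theorem 1 applies. If each channel is known only at its own base station, or within non-overlapping or nested clusters, the loss is $\tilde O(\tau+\sqrt T)$ for arbitrary fading laws. If channels are shared within sliding windows of $q$ base stations, it is $\tilde O(\tau+T^{1-2^{-q}})$.

Each rate is measured against the best policy for its own pattern, and additional sharing can improve that benchmark. Theorem 2 does not assert that the SINR function is a worst case. It shows that a faster guarantee must use some further property of the coupling or the fading.

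## VI. Conclusion

For independent states, finite actions and arbitrary bounded coupling, the regret exponent $1-1/(2k^\star)$ is attainable under every sharing pattern, and delay enters additively. The exponent is optimal when there are at least two nodes, each has a private state, and the action sets are large enough. The exact logarithmic factors, the exponent without private states, and efficient algorithms for structured couplings are not determined here.

## Appendix A: Properties of the Crossing Index

For the upper bound, we may add a trivial private source to every node. Singletons cross nothing, so $k^\star$ is unchanged.

A *chain* in a set of sources $S$, starting from $N$, is a sequence $y_1,\dots,y_j\in S$ for which the sets $N^0=N$ and $N^l=(N^{l-1})_{y_l}$ strictly decrease. The last set may be empty. Define
$$
\kappa(S|N)=\max_{\text{chains}}\sum_lk(y_l|N^{l-1}),
$$
where the empty chain has value zero.

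**Lemma 3.**

(a) *Both $k(s|N)$ and $\kappa(S|N)$ are nondecreasing in $N$.*

(b) *If $S'\subseteq S$, then $\kappa(S'|N)+\kappa(S|N_{S'})\le\kappa(S|N)$.*

(c) *If $s$ splits $N$, then $k(s|N)=\max_{o\in N\setminus N_s}\kappa(S_o|N_s)$.*

(d) *If $s,y$ are not common in $N$ and $N_s\ne N_y$, then $\kappa(\{s,y\}|N)\ge k(s|N)+1$.*

*Proof.* (a) Crossing pairs and chains remain valid when $N$ grows. Apply induction in (2).

(b) An optimal chain in $S'$ ends at $N_{S'}$, since otherwise it could be extended. Append an optimal chain in $S$.

(c) Use induction on $|N|$. Fix $o\in N\setminus N_s$. Its private source is hidden in $N_s$, and any chain that begins with a hidden source has value one.

Any other nonempty chain begins with some $y\in S_o$ that splits $N_s$. Such a $y$ crosses $s$, and the best chain beginning with it has value
$$
k(y|N_s)+\kappa(S_o|N_{\{s,y\}}).
$$
Conversely, every $y$ crossing $s$ and every $o\in N_y\setminus N_s$ arise in this way. By induction, the maximum of the last term over these $o$ is $k(s|N_y)$. This gives (2).

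(d) If $N_s\not\subseteq N_y$, use the chain $s,y$. Otherwise $N_s\subsetneq N_y$, and the chain $y,s$ has value $k(y|N)+k(s|N_y)$. Both terms are at least one, so it suffices to show that one of them is at least $k(s|N)$.

This is clear if $s$ is hidden. Otherwise take $o$ attaining the maximum in (c). If $o\in N_y$, then $k(s|N)\le k(s|N_y)$ by (c). If $o\notin N_y$, then $k(s|N)\le\kappa(S_o|N_y)\le k(y|N)$ by (a) and (c). ∎

## Appendix B: Proof of Lemma 1

Put $m=\epsilon^{-2}$. The symbol $\lesssim$ hides factors $C(L\log(4/\epsilon))^C$. Suprema over policies may be restricted to countable families that are dense in probability. This justifies their measurability, and allows near-optimal responses to be selected separately for each value of a source.

### 1) The inductive statement

A *template* $\omega$ assigns to each source either a value or the symbol $*$. Its *free set* consists of the sources marked $*$. At the state $h$, a *query* at $\omega$ fills the free coordinates from $h$ and returns the payoff table at the resulting point.

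A *circuit* for $N$ is a finite acyclic network of gates with the following rules.

- Each gate has a *label*, which is an intersection of one or more views $S_i$ with $i\in N$.
- A gate computes one bit from its input wires, the states in its label, and a fixed list of queries whose free sets equal its label.
- Labels can only grow along wires.
- Node $i$ has $L$ output gates with label $S_i$.

A circuit therefore defines a policy. We also allow a real-valued estimate gate without wires, whose label is the set of common sources.

Call a circuit *lean* if the following hold for all sets of sources $U,S$ and every source $y$.

**(Q)** The queries of gates whose labels contain $U$ have $\lesssim m^{\kappa(S|N_U)}$ distinct restrictions to $S$.

**(I)** If $y$ splits $N_U$, then $\lesssim m^{k(y|N_U)}$ gates have a label containing $U$ but not $y$, and feed a gate whose label contains $y$.

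If $y$ does not split $N_U$, there are no gates of the kind counted in (I), because labels are intersections of views.

**Claim.** *For every nonempty $N$, Algorithm 1 is implemented by a random lean circuit, drawn using $\lesssim m^{k^\star}$ samples. The circuit does not depend on $W$ or on the values of the common sources. For every $W$, and conditionally on any such values,*
$$
\|V^*(\mu)-V(\mu,\pi)\|_{L^2}\le\epsilon,\qquad\|\hat V-V^*(\mu)\|_{L^2}\le\epsilon.\tag{3}
$$

Lemma 1 follows by taking $N=[K]$ and integrating over the common sources.

We prove the claim by induction on $|N|$, simultaneously for all accuracies and all product laws. When $|N|=1$, no source splits $N$, so the argument makes no recursive call. Merging sources with the same audience in $N$ changes neither $k$ nor $\kappa$, and leanness for the merged sources implies it for the original ones. Fix the common values. It suffices to prove (3) with $C\epsilon$ and then rescale $\epsilon$.

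### 2) Sampling one source

Fix a non-common source $s$ and any product law on the other sources. Let $\Phi(\xi,\pi^O)$ be the optimal payoff of the nodes $N_s$ when $h^s=\xi$ and the nodes $O=N\setminus N_s$ use $\pi^O$. Then
$$
V^*=\sup_{\pi^O}\int\Phi(\xi,\pi^O)\,d\mu_s(\xi).\tag{4}
$$
We show that an empirical law $\hat\mu_s$ on a suitable number $n\lesssim m^{k(s|N)}$ of points satisfies
$$
\Big\|\sup_{\pi^O}\Big|\int\Phi(\xi,\pi^O)\,d(\hat\mu_s-\mu_s)(\xi)\Big|\Big\|_{L^2}\le\epsilon.\tag{5}
$$

Write $k=k(s|N)$. The nodes $N_s$ optimize separately for each value of the other sources that they all see. Hence $\Phi$ is an average over those values, and Minkowski's inequality allows us to fix them. If $s$ is hidden, this fixes every other source. At most $2^{KL}$ functions then remain, and (K1) gives (5).

Suppose instead that $s$ splits $N$. Apply the claim for $N_s$ at accuracy $\delta$. By (Q) and Lemma 3(c), its estimate of $\Phi(\xi,\pi^O)$ depends on $\pi^O$ through at most
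$$
b(\delta)=C(L\log(4/\delta))^C\delta^{-2k}
$$
action bits. These are the same bits for every $\xi$, because no node of $O$ sees $s$.

Fix $\xi_1,\dots,\xi_n$ and a $3\delta$-separated family of functions $\Phi(\cdot,\pi^O)$. By (3) and Markov's inequality, each member is within $\sqrt2\delta$ of its estimate, in the empirical norm, with probability at least $1/2$. Some realization of the circuit is therefore this accurate for at least half the family.

Those members must have different lists of action bits, so the family has at most $2^{b(\delta)+1}$ members. With $\delta_0=n^{-1/(2k)}$, (K2) bounds the left side of (5) by $C(L\log4n)^Cn^{-1/(2k)}$. This proves (5).

### 3) Re-solving preserves leanness

Let $\pi$ be given by a lean *old* circuit, and re-solve a splitting source $s$ under $\nu$. The induction hypothesis supplies an *inner* circuit for $N_s$. By (3) and Minkowski's inequality, the new policy satisfies
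$$
V(\nu,\pi^{\rm new})\ge\int\Phi(\xi,\pi^O)\,d\nu_s(\xi)-Z\ge V(\nu,\pi)-Z,\qquad\|Z\|_{L^2}\le\epsilon.\tag{6}
$$
For hidden $s$, the same holds with $Z=0$.

The new circuit consists of the inner gates, the old gates needed for the outputs of $O$, and copies of those old gates. The copies evaluate $\pi^O$ at each inner query $\omega$.

If an old gate $g$ has label $U'$, its copy $(g,\omega)$ substitutes $\omega$ for the free coordinates. Its label is the intersection of $U'$ with the free set of $\omega$. Copies of $g$ are identified when their templates agree on $U'$.

*Property (Q).* The inner gates and the retained gates satisfy it by Lemma 3(a). Consider copies with labels containing $U$, made from old gates with a fixed label $U'\supseteq U$. The restriction to $S$ of one of their queries is determined by the old query restricted to $S$ and by $\omega$ restricted to $S\cap U'$. The number of possibilities has exponent at most
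$$
\kappa(S\cap U'|N_U)+\kappa(S|N_{U'})\le\kappa(S|N_U),\tag{7}
$$
by Lemma 3(a,b). There are only $C$ choices of $U'$.

*Property (I).* Wires within the inner circuit or within the retained circuit satisfy it by Lemma 3(a). Two kinds of wire remain.

First, a copied output of a node $o\in O$ may feed an inner gate whose label contains $y$. For this copy to be counted, $o$ must belong to $N_U$ and not see $y$. By (Q) for the inner circuit and Lemma 3(a,c), the number of such copies has exponent at most
$$
\kappa(S_o|N_{U\cup\{y\}})\le k(y|N_U).
$$

Second, a copy $(g,\omega)$ may feed a copy $(g',\omega)$ whose label contains $y$. Then $\omega$ is free on $U\cup\{y\}$, the label $U'$ of $g$ omits $y$, and the label of $g'$ contains $y$. By (I) for the old circuit and (Q) for the inner circuit, the exponent is at most
$$
\kappa(U'|N_{U\cup\{y\}})+k(y|N_{U'}).
$$
By Lemma 3(c), the second term equals $\kappa(S_o|N_{U'\cup\{y\}})$ for some node $o$ that sees $U'$ but not $y$. Lemma 3(b,c) bounds the sum by
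$$
\kappa(S_o|N_{U\cup\{y\}})\le k(y|N_U).
$$
Thus the new circuit is lean.

### 4) The candidates and their tests

Represent the placeholder in (S2) by output gates with no wires or queries. This circuit is lean, so the circuit obtained in (S2) is lean.

After $s$ is re-solved, no surviving copy of a placeholder gate has $s$ in its label. Later copying only shrinks labels. At the end, every such copy is therefore labeled by the common sources alone. These copies are the bits $\alpha$.

One choice of $\alpha$ comes from an optimal policy for $\nu^0$. Applying (6) at each step gives
$$
\big\|V^*(\nu^0)-\max_\alpha V(\nu^0,\pi^\alpha)\big\|_{L^2}\le C\epsilon.\tag{8}
$$

Now condition on $\nu^0$ and on this circuit. Let $Y_j=\{y_j,\dots,y_r\}$, and fix the states outside $Y_j$. As a function of the states in $Y_j$, the policy $\pi^\alpha$ depends on $\alpha$ only through two kinds of gate:

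- gates whose labels avoid $Y_j$ and which feed a gate whose label meets $Y_j$;
- output gates whose labels avoid $Y_j$.

By (I) and the ordering of the sources, there are $b_j\lesssim m^{k(y_j|N)}$ such gates. Hence at most $2^{b_j}$ functions occur. Choose the nonincreasing sizes in (S3) so that
$$
m(b_j+1)\le n_j\lesssim m^{k(y_j|N)+1}.
$$

Let $F_j(\alpha)$ be the test average with $y_1,\dots,y_{j-1}$ integrated out under $\nu^0$. Then $F_1$ is the test average itself, and $F_{r+1}(\alpha)=V(\nu^0,\pi^\alpha)$.

Given the draws of $y_{j+1},\dots,y_r$, the quantity $F_j$ is an average of $n_j$ independent terms, with mean $F_{j+1}$. Apply (K1) for each fixed value of the integrated states, and then Minkowski's inequality. This gives $\|\max_\alpha|F_j-F_{j+1}|\|_{L^2}\le C\epsilon$. Summing over $j$,
$$
\big\|\max_\alpha|F_1(\alpha)-V(\nu^0,\pi^\alpha)|\big\|_{L^2}\le C\epsilon.\tag{9}
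$$

It remains to count the queries used for selection. Regard the test points as templates that are free on the common sources. They have $\lesssim m^{\kappa(S'|N)}$ restrictions to any set $S'$:

- If $S'$ has no non-common source, there is one restriction.
- If it has exactly one, say $y_j$, the values come from the sample of size $\lesssim m^{k(y_j|N)}$ in (S1).
- If it has several and $y_j$ is the first, there are at most $n_j$ restrictions, and Lemma 3(d) applies.

Selection queries the test points and evaluates the circuit at each of them. The queries are the same for every $\alpha$. By the calculation (7) with $U=\emptyset$, they have $\lesssim m^{\kappa(S|N)}$ restrictions to each $S$.

Let the $\alpha$-gates and the estimate gate make these queries and compute the selected bits and $\hat V$. Their labels are the common sources, and no wire is added. The circuit therefore remains lean.

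### 5) Returning to the true law

Step (S4) preserves leanness by part 3. We retain the estimate gate throughout.

Let $\Delta_l$ be the supremum in (5) for the source $y_l$, with the other sources distributed as in $\nu^l$. Those laws are independent of the sample of $y_l$, so $\|\Delta_l\|_{L^2}\le\epsilon$. If $\pi_l$ is the policy after step $l$ of (S4), then (4) and (6) give
$$
|V^*(\nu^l)-V^*(\nu^{l-1})|\le\Delta_l,
$$
$$
V(\nu^l,\pi_l)\ge V(\nu^{l-1},\pi_{l-1})-\Delta_l-Z_l.
$$
Since $\nu^r=\mu$, these inequalities together with (8) and (9) prove (3) with $C\epsilon$.

True samples are needed only in (S1) and in the recursive calls of (S4). By induction and Lemma 3(a), their number is $\lesssim m^{k^\star}$. ∎

## Appendix C: Proof of Lemma 2

The nodes will be made to store $m^{k^\star}$ bits, in such a way that an inconsistent answer costs about $m^{-1/2}$. Here $m$ is a large integer, and $\operatorname{polylog}m$ denotes a power of $\log m$ depending only on the pattern. To *place* a random variable in a source means to make it an independent component of that source.

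### 1) A code with local tests

For every large $D$, there is an encoding of $D$ bits into $D'\le D\operatorname{polylog}D$ bits that contains the message in its first $D$ positions. For each $j\le D$, there is also a random *$j$-test*, which reads at most three bits and accepts every codeword. Whenever two words satisfy $z_j\ne z'_j$,
$$
\operatorname{dist}(z,z')+\Pr(z\text{ fails})+\Pr(z'\text{ fails})\ge\gamma,\tag{10}
$$
where distance is normalized and $\gamma=1/\operatorname{polylog}D$.

To construct it, take $n=2^\ell\in[2D,4D)$ and $\delta=\ell^{-2}$. Give each proper dyadic block of $[n]$ of length $b\ge\ell^2$ a list of $\lfloor b/(2\ell)\rfloor$ parity checks. Each check uses $\ell^2$ independent uniform positions of the block.

A word on the block with density in $(\delta/2,\delta]$ violates a random check with probability at least $(1-e^{-1})/2>1/4$. By Hoeffding's inequality, it violates fewer than one eighth of the checks with probability at most $e^{-b/(128\ell)}$. There are at most $e^{b(1+2\ln\ell)/\ell^2}$ such words. For large $\ell$, we can therefore fix each list so that every such word violates at least one eighth of it.

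There are at most $n/2$ checks in total, so their solution space has at least $D$ information positions. Append the partial sums of each check, turning it into at most $\ell^2$ checks on at most three bits. Relabel positions so that the message comes first. The $j$-test picks a random dyadic level, a random check of the block containing position $j$ at that level, and one of its short checks. It accepts if that block has no checks.

To verify (10), consider $z\oplus z'$ on the original $n$ positions. If its density exceeds $\delta/2$, the distance term suffices. Otherwise follow the dyadic blocks down to position $j$. The density at most doubles at each step and ends at one, so some block has density in $(\delta/2,\delta]$. That block has length at least $1/\delta$. The two failure probabilities then sum to at least $1/(8\ell^3)$.

### 2) A recursive memory

Let $s$ split $N$. A *memory of type $(s|N)$* stores a table $\theta$ and has the following parts.

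- A *request* $\chi$ is placed in $s$. It determines $q$ addresses and may carry other information.
- Finite random seeds $\rho$ are placed in sources.
- There are bit strings called *banks*, each held by a node called its *keeper*.
- A verifier reads $O(1)$ bank positions determined by the addresses and seeds. It outputs $q$ bits and accepts or rejects.

A *filling* makes each bank an arbitrary function of the part of $(\chi,\rho)$ seen by its keeper.

For all constants $q,c$, we construct a memory for $m^{k(s|N)}\log^cm$ bits. It has $O(1)$ banks, each of length at most $m\operatorname{polylog}m$, and the following properties.

**(M1)** For each $\theta$, an honest filling makes the verifier always accept and output the requested bits.

**(M2)** For each filling, there is a table $\theta'$ such that, for every request,
$$
\Pr_\rho(\text{the output disagrees with }\theta')\le\operatorname{polylog}m\cdot\Pr_\rho(\text{reject}).
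$$

**(M3)** Each bank has a type $(s'|N')$, where $N'\subseteq N$, the source $s'$ splits $N'$, and the keeper lies in $N'\setminus N'_{s'}$. Call the variables in sources common in $N'$ the bank's *context*. Its honest content depends only on $\theta$ and the context. The positions read depend only on the context and on variables in $s'$.

If $k(s|N)=1$, use a single bank, kept by a node of $N\setminus N_s$, and read it directly. All three properties are immediate.

Otherwise choose $y$ attaining (2). Arrange the table as a matrix with $m^{k(s|N_y)}\log^cm$ rows and $m^{k(y|N_s)}$ columns, and encode each row as in part 1. Place in $y$ a seed $\eta$, consisting of a uniform code position $a$ and the randomness of a test. Use two smaller memories with independent seeds $\rho_1,\rho_2$.

- The first has type $(s|N_y)$ and request $\chi$. It honestly stores column $a$ of the encoded matrix.
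- The second has type $(y|N_s)$ and request $\eta$. It honestly stores the encoded rows of the $q$ requested addresses, one for each address.

For each address $(i,j)$, the verifier reads entry $i$ from the first memory. From the corresponding word in the second, it reads position $a$, position $j$, and the positions of the $j$-test. It outputs the bit at $j$. It rejects if a smaller memory rejects, a test fails, or the two versions of entry $(i,a)$ differ.

The size bounds and (M1) follow by induction. For (M3), the first table depends only on $\theta$ and $\eta$, which all of $N_y$ sees. The second table, and the map from $\eta$ to its addresses, depend only on $\theta$ and $\chi$, which all of $N_s$ sees.

To prove (M2), fix a filling. Fixing $(\eta,\rho_2)$ and applying (M2) to the first memory gives a table $\theta_1(\eta,\rho_2)$. Fixing $(\chi,\rho_1)$ similarly gives a table $\theta_2(\chi,\rho_1)$, consisting of $q$ words.

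For an address $(i,j)$ and a word $z$, define
$$
\operatorname{cost}_{ij}(z)=\Pr_{\eta,\rho_2}\big(z_a\ne\theta_1(\eta,\rho_2)_i\big)+\Pr_\eta(z\text{ fails the }j\text{-test}).
$$
This does not depend on the request. By (10) and the triangle inequality, all words of cost less than $\gamma/2$ have the same bit at $j$. Define $\theta'_{ij}$ to be that bit, or zero if there is no such word.

Fix a request with rejection probability $\beta$. Except with probability $\beta\operatorname{polylog}m$, all reads agree with $\theta_1$ and $\theta_2$. Each word of $\theta_2(\chi,\rho_1)$ therefore has expected cost at most $\beta\operatorname{polylog}m$ for its address. By Markov's inequality, its bit at $j$ differs from $\theta'_{ij}$ with probability at most $\beta\operatorname{polylog}m$. This proves (M2).

### 3) The unknown law

Choose a source $s$ that splits $[K]$ and has $k(s|[K])=k^\star$. When $k^\star=1$, any private source will do. Put
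$$
m=\lceil(2T)^{1/k^\star}\rceil,\qquad D=m^{k^\star},
$$
and take a memory for $D$ bits with $q=1$.

For $\theta\in\{0,1\}^D$, let the request be $(I,\theta_I)$, where $I$ is a uniform address. All other variables have fixed laws. Make the verifier also reject when its output differs from the second component of the request.

Suppose $\theta$ is uniform, and condition on at most $T$ samples. At least half of the addresses are unseen, and their bits are still uniform. Under the resulting law of a fresh state, the request disagrees with any fixed table with probability at least $1/4$. Hence (M2) gives
$$
\Pr(\text{reject})\ge1/\operatorname{polylog}m\quad\text{for every filling}.\tag{11}
$$

### 4) Replacing banks by a constant number of action bits

Pad all banks to a common length $B\le m\operatorname{polylog}m$, and write bits as signs. For a bank of type $(s'|N')$, choose a *reader* in $N'_{s'}$. It differs from the keeper. By (M3), it can compute both the honest content and the positions read.

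First we balance the reads, placing all new selection randomness in $s'$. Add one dummy read at a uniform position. Given the context, position $a$ is then read an expected number $e_a\ge1/B$ of times. Represent it by $\lceil Be_a\rceil$ *cells*, and replace each read of it by reads of two independent uniform cells.

The expected number $c_j$ of reads of cell $j$ satisfies
$$
1/B\le c_j\le2/B,\qquad\sum_jc_j=O(1),\qquad\|c\|=O(B^{-1/2}).\tag{12}
$$
These expectations are unchanged by conditioning on the keeper's whole view, since it does not see $s'$. They do not depend on $\theta$ or on the request's second component.

Next, place a standard Gaussian vector $w$, with one coordinate for each possible cell, in the keeper's private source. The keeper outputs one sign $g$. The reader outputs one sign $b$ for each cell read. Each node thus needs only a constant number $L_0$ of bits.

Run the verifier on the first report of each pair, and reject also if the reports in any pair differ. The payoff is
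$$
W_0=\sum_{\text{banks}}\ g\sum_{\text{cell reads}}b\,w_{\rm cell}\ -\ \mathbf 1\{\text{reject}\}.
$$

If $\theta$ is known, let the readers report the honest cell values $\sigma_j$, and let each keeper play $g=\operatorname{sign}\sum_jc_j\sigma_jw_j$. There is no rejection, and the expected payoff is
$$
V_0=\sqrt{2/\pi}\sum_{\text{banks}}\mathbb E\|c\|.
$$
This number is the same for every $\theta$.

Now fix any policy, under the conditional law in part 3. For one bank, condition on everything its keeper sees except $w$. Let $\beta_j$ be the conditional expected sum of the reports for cell $j$, and put $\sigma_j=\operatorname{sign}\beta_j$, breaking ties arbitrarily.

The reader does not see $w$, so this bank contributes at most $\sqrt{2/\pi}\,\|\beta\|$. The expected number of reports disagreeing with $\sigma$ is $\sum_j(c_j-|\beta_j|)/2$. By (12),
$$
\|c\|-\|\beta\|\ge\frac{\sum_jc_j(c_j-|\beta_j|)}{2\|c\|}\ge\frac1{C\sqrt B}\sum_j\frac{c_j-|\beta_j|}2 .
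$$
If $E$ counts the disagreeing reports over all banks, it follows that
$$
V_0-\mathbb EW_0\ge\Pr(\text{reject})+\frac{\mathbb E[E]}{C\sqrt B}.\tag{13}
$$

Fill each bank position with the majority of $\sigma$ over its cells. This depends only on the keeper's view. It is therefore a filling for each fixed value of the variables added in this part.

A uniform cell disagrees with the majority with probability no greater than the probability that two independent cells disagree. The original verifier consequently rejects this filling with probability at most
$$
C\big(\Pr(\text{reject})+\mathbb E[E]\big).
$$
Combining this with (11) and (13) gives
$$
V_0-\mathbb EW_0\ge m^{-1/2}/\operatorname{polylog}m .
$$

Finally, replace each $w_j$ in the payoff by $w_j\mathbf 1\{|w_j|\le\ln m\}$. This changes every expected payoff by $O(e^{-(\ln m)^2/2})$, which is negligible. Dividing by $C\ln m$ gives $|W|\le1/2$. Adding an unused uniform coordinate to every source makes the marginals non-atomic without affecting the argument. Since $m=\Theta(T^{1/k^\star})$, the lemma follows. ∎
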